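# FRESH SUBGRAPHS ADMIT NO VARIANCE REDUCTION: THE OPTIMAL ERROR OF MEMORY-BOUNDED SOLVERS FOR GRAPH EQUILIBRIUM MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic solvers for implicit and unfolded graph neural networks aggregate one random subgraph per iteration, and their squared error decays as $1/t$. Variance reduction gives linear convergence, but it returns to the full graph. We ask whether freshly sampled subgraphs could be enough, since a sampled edge identifies itself and every edge is seen after logarithmically many passes. The answer depends on memory. Suppose that a solver keeps $M$ bits between iterations and sees each of the $|\mathcal E|$ edges about $K$ times. If $KM\le c|\mathcal E|$, no solver improves on the $1/t$ rate. If $KM=o(|\mathcal E|)$, averaged stochastic gradient descent is asymptotically optimal for linear models, including its leading constant. Linear convergence becomes possible once $KM$ exceeds $|\mathcal E|\log^2 n$, where $n$ is the number of nodes. The lower bounds hold for arbitrary algorithms. They follow from a Cramér–Rao inequality for memory-bounded estimation of any function of a finite data set.

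## 1 INTRODUCTION

Graph equilibrium models define node representations as the limit of repeated aggregation, which lets information travel over long distances (Gu et al., 2020; Yang et al., 2021). On a dense graph, most of the cost of reaching this limit comes from reading edges.

The paper *Unbiased Stochastic Proximal Solver for Graph Neural Networks with Equilibrium States*, cited below as [USP], reduces this cost by treating edges as the samples of a finite sum. It splits the edges once into $m$ random parts. Its USP solver aggregates one random part per iteration and has squared error $O(1/t)$. Its USP-VR solver adds periodic full aggregations and converges linearly.

The $O(1/t)$ analysis does not need the parts to be fixed. It applies equally when a new subgraph is drawn in every iteration, as in DropEdge (Rong et al., 2020). This raises a question: **can a solver that sees only fresh random subgraphs reduce its variance at all?**

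There is no statistical obstacle, because the solver has seen the whole graph after $O(m\log n)$ iterations. To exploit this, it could keep a checklist of the edges it has already counted. On a dense graph, however, even one bit per edge is far more than the node features occupy. We show that no use of a much smaller memory can replace the checklist until a polynomial number of passes has been made.

**Our Contributions.** Let $d$ be the degree, and let $K$ measure the cost in full-graph aggregations.

- We prove that every $M$-bit solver has relative squared error $\Omega(1/(Kd))$ when $KM\le c|\mathcal E|$. The USP update attains this rate. The lower bound does not deteriorate as $M$ grows within this range.
- For linear models and $KM=o(|\mathcal E|)$, we determine the optimal error near any regular graph, including its leading constant. Averaging the USP iterates attains it.
- We give a solver that converges linearly once $KM\gtrsim|\mathcal E|\log^2n$, so the threshold is correct up to logarithms. As a consequence, fixing the split can save a factor of nearly $d$ in cost.

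## 2 Related Works

### 2.1 Variance Reduction and Its Limits

Variance-reduced methods use full gradients (Johnson & Zhang, 2013; Xiao & Zhang, 2014) or a table indexed by the summands (Defazio et al., 2014). The closest work in optimization concerns oracles that hide which summand was drawn. Arjevani (2017) showed that the usual rates then fail. Arjevani et al. (2020) recovered linear convergence at a cost quadratic in the number of summands. Our solver sees each sampled summand and its name, so those lower bounds do not apply.

Averaged stochastic gradient descent (Polyak & Juditsky, 1992) is locally minimax optimal for an unknown sampling distribution; see Duchi & Ruan (2021). That theory perturbs the sampling probabilities slightly. Here an edge is either absent or sampled at a known rate, and unlimited memory makes the error exponentially small in $K$.

### 2.2 Estimation with Bounded Memory

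Woodruff (2009) studied counting distinct elements in independent samples from a finite set. Crouch et al. (2016) gave sample–space tradeoffs for collision probability and graph connectivity. Dinur (2020) and Lovett & Zhang (2023) quantified how hard it is to notice repetitions with little memory. Barnes et al. (2020) bounded Fisher information under communication constraints in smooth models. To our knowledge, these works do not give the Monte Carlo rate, or its constant, when every item is seen many times.

Our proof borrows three tools: the test-function form of the van Trees inequality (Gill & Levit, 1995), the Hellinger method of Bar-Yossef et al. (2004), and decorrelation by conditioning (Montanari, 2008; Raghavendra & Tan, 2012). The new ingredients are a test function built by deleting one item from the entire stream, and a positive semidefinite correction that cancels its cross terms.

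## 3 Graph Equilibrium Models with Fresh Subgraphs

### 3.1 Preliminaries and Settings

The graph is simple, with $n$ nodes, edge set $\mathcal E$, degrees $d_u$ and minimum degree $d$. Its normalized Laplacian is $\tilde A=\sum_e\mathbf a_e\mathbf a_e^\top$, where $\mathbf a_{uv}=\mathbf e_u/\sqrt{d_u}-\mathbf e_v/\sqrt{d_v}$. For a given input $B\in\mathbb R^{n\times h}$, the equilibrium state is

$$Z^*=\arg\min_Z\ \tfrac12\|Z-B\|^2+\tfrac12\langle Z,HZ\rangle+f(Z),\qquad H=\sum_{e\in\mathcal E}H_e,\quad H_eZ=\mathbf a_e\mathbf a_e^\top ZWW^\top. \tag{1}$$

Feature matrices carry the Frobenius norm. The function $f$ is closed and convex, with $f\ge0=f(0)$. The choice $f=0$ gives a linear model, and the indicator of $\{Z\ge0\}$ gives ReLU. As in [USP], we assume $\|WW^\top\|_2\|\tilde A\|_2\le1$. Then

$$0\preceq H\preceq I,\qquad 0\preceq H_e\preceq\tfrac2dI,\qquad \sum_e\|H_eZ\|^2\le\tfrac2d\|Z\|^2,\qquad\|Z^*\|\le\|B\|. \tag{2}$$

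For $S\subseteq\mathcal E$, let $H_S=\sum_{e\in S}H_e$, and let $Z_S$ solve (1) with $H_S$ in place of $H$. Subgraphs thus inherit their weights, and (2) holds for them too.

**Solvers.** Fix $m\ge2$. In each of $t$ iterations the solver receives a *fresh subgraph* $\hat{\mathcal E}_k$. It contains each edge with probability $1/m$, independently across edges and iterations.

An *$M$-bit solver* may perform any computation on this subgraph, but carries only $M\ge1$ bits to the next iteration. Its output is any function of its final state. It has free read-only access to $B$, $W$, $f$, the normalizing degrees, the iteration number and a random string.

We measure cost by
$$K=t/(m-1),$$
which is essentially the number of times each edge is read. The letters $c,C$ denote positive absolute constants. All proofs are in the Appendix.

### 3.2 Solving with the Stochastic Proximal Update

On fresh subgraphs the USP update is

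$$Z^{(k+1)}=\operatorname{prox}_{\eta_kf}\Big(Z^{(k)}-\eta_k\big(Z^{(k)}-B+mH_{\hat{\mathcal E}_k}Z^{(k)}\big)\Big),\qquad Z^{(0)}=0. \tag{3}$$

The following bounds are standard in form. We record them as the benchmark. Define
$$\Sigma=\sum_{e\in\mathcal E}\|(I+H)^{-1}H_eZ^*\|^2\le 2\|B\|^2/d.$$

**Proposition 1.** *Let $\sqrt d+1\le m\le d$ and $K\ge1$.*

*(a) With $\eta_k=2/(k+20)$, we have $\mathbb E\|Z^{(t)}-Z^*\|^2\le C\|B\|^2/(Kd)$.*

*(b) With $f=0$ and $\eta_k=K^{-1/3}/10$, the average $\bar Z=\frac1t\sum_{k<t}Z^{(k)}$ satisfies*
$$\mathbb E\|\bar Z-Z^*\|^2\le\frac1K\Big(\Sigma+CK^{-1/6}\frac{\|B\|^2}{d}\Big).$$

*Both solvers can be implemented with $O(nh\log(nht))$ bits.*

### 3.3 No Variance Reduction Below the Memory Threshold

Our main inequality applies to any function of the edge set. It covers every activation, as well as the minimizer of any finite sum.

**Proposition 2.** *Let $\mathcal E$ be a known set of $N$ edges. Let the unknown graph $S$ retain each edge independently with probability $\alpha\in(0,1)$. For a function $X(S)$ with values in a Euclidean space, put*
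$$\partial_eX=X(S\cup e)-X(S\setminus e),\qquad J=\sum_e\|\mathbb E\,\partial_eX\|^2,\qquad\Lambda=\max_e\mathbb E\|\partial_eX\|^2.$$
*For all $m\ge2$ and $K\ge1$, every $M$-bit solver that receives fresh subgraphs of $S$ satisfies*
$$\mathbb E\|\hat X-X(S)\|^2\ \ge\ \frac{\alpha}{K+(1-\alpha)^{-1}}\left[J-CN\Lambda\Big(\frac{KM}{\alpha^2(1-\alpha)^2N}\Big)^{1/6}\right]. \tag{4}$$

Memory appears only in the correction term. For equilibrium models, this inequality and its proof give both the optimal rate and the optimal constant.

**Proposition 3.**

*(a) (Optimal rate.) Let $d\ge18$, and suppose that a $d$-regular graph on $n/2$ nodes exists. Take $h=1$, $W^2=1/2$, and the identity or ReLU activation. There is an input $B\neq0$ with the following property. For all $m\ge2$ and $1\le K\le c|\mathcal E|/M$, where $|\mathcal E|=nd/2$, every $M$-bit solver has*
$$\mathbb E\|\hat Z-Z^*\|^2\ge c\,\frac{\|B\|^2}{Kd}$$
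*on some $d$-regular graph with $n$ nodes.*

*(b) (Optimal constant.) Let $f=0$ and fix $h$. Consider any sequence of $d$-regular graphs, with inputs $B$ whose rows have norm at most one. Suppose that*
$$\sqrt d+1\le m\le d,\qquad M\ge Cnh\log(nh),\qquad K\to\infty,\qquad KM=o(|\mathcal E|).$$
*Let $S$ retain each edge independently with probability $\alpha$. Let $\alpha\to1$ slowly enough that $(1-\alpha)K\to\infty$ and $KM=o((1-\alpha)^2|\mathcal E|)$. Then, over $M$-bit solvers that know $\mathcal E$ and receive fresh subgraphs of $S$,*
$$\inf\ \mathbb E\|\hat Z-Z_S\|^2=\frac{\Sigma+o(n/d)}{K}.$$
*The averaged iterates of (3) attain this value.*

In part (b) we have $\Sigma\ge\frac1{2d}\|\tilde A^{1/2}Z^*WW^\top\|^2$. Thus $\Sigma$ is the leading term whenever this Dirichlet energy is of order $n$. In that case a solver cannot gain even one percent over averaging, although it knows all but a vanishing fraction of the graph in advance.

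### 3.4 Variance Reduction Above the Threshold

With more time or memory, a solver can assemble an exact aggregation piece by piece.

**Algorithm 1** Variance reduction from fresh subgraphs.

```
Input: B, W, f, degrees, number of iterations t, a checklist of M bits.
 1: Run (3) for ⌈t/2⌉ iterations with η_k = 2/(k+20), obtaining Z.
 2: Greedily group the nodes so that each group has degree sum
    at most M/(2⌈log₂ n⌉).
 3: while enough iterations remain do
 4:     for each group do
 5:         For ⌈3m ln n⌉ iterations, store the distinct edges meeting the group.
 6:         Compute the group's rows of HZ, check the edge counts against
            the degrees, and clear the checklist.
 7:     end for
 8:     If all counts were correct, take a proximal gradient step of size 2/3.
 9: end while
Output: Z.
```

**Proposition 4.** *Let $\sqrt d+1\le m\le d$, $K\ge1$ and $2n\lceil\log_2n\rceil\le M\le|\mathcal E|\log_2n$. Algorithm 1 uses $O(nh)$ real registers besides its checklist, and*
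$$\mathbb E\|Z-Z^*\|^2\le\frac{C\|B\|^2}{Kd}\exp\Big(-\frac{cKM}{|\mathcal E|\log^2n}\Big).$$
*If the solver instead receives uniformly random labelled parts of a fixed partition into $m$ parts, an $m$-bit checklist gives error at most $C\|B\|^2e^{-cK/\log m}$.*

## 4 Comparisons

Our results concern all solvers, so we compare proved costs and report no experiments.

### 4.1 The Value of a Fixed Split

Table 1 follows from Propositions 3(a) and 4. With $O(n\log n)$ bits, replacing the fixed split by fresh subgraphs raises the cost from $O(\log^2d)$ to $\Omega(d/\log n)$.

**Table 1:** Cost $K$ of relative squared error $d^{-2}$ on $d$-regular graphs, with $h=1$ and $m=d$.

| Access to the graph | Memory in bits | Cost $K$ |
|---|---|---|
| Full aggregations | $O(n\log n)$ | $O(\log d)$ |
| Random parts of a fixed split | $O(n\log n)$ | $O(\log^2d)$ |
| Fresh subgraphs | unlimited | $O(\log n)$ |
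| Fresh subgraphs | $Cn\log n\le M\le cnd$ | $\Omega(nd/M)$ and $O(nd\log^3n/M)$ |

### 4.2 The Mean of a Finite Population

The same phenomenon occurs for the simplest finite sum.

**Proposition 5.** *Let $s$ be uniform on $\{\pm1\}^N$, with mean $\mu=\frac1N\sum_is_i$. An algorithm with $M\ge\log_2t$ bits reads $t\ge N$ pairs $(i,s_i)$, where the indices are independent and uniform. If $tM=o(N^2)$, then*
$$\mathbb E(\hat\mu-\mu)^2\ge\frac{1-o(1)}{t+N}.$$

Dividing the sum of the observed signs by $t+N$ gives error at most $1/(t+N)$. So the labels are asymptotically useless, even when each one is seen polynomially often. The range is optimal up to a logarithm: checking off $M\le N$ indices at a time recovers $\mu$ exactly, with high probability, from $O(N^2\log N/M)$ samples.

## 5 Conclusions

For a solver with $M$ bits, fresh subgraphs behave like samples from an infinite population until about $|\mathcal E|^2/M$ edges have been read. Earlier variance reduction requires some control over the sampling, such as a full aggregation or a fixed split. Our lower bounds do not cover solvers that choose which edges to read. We leave open the factor $\log^2n$ in the threshold and the optimal linear rate beyond it.

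## REFERENCES

[USP] Anonymous. Unbiased stochastic proximal solver for graph neural networks with equilibrium states. Manuscript.

Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sums optimization. *NeurIPS*, 2017.

Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

M. Crouch, A. McGregor, G. Valiant, and D. P. Woodruff. Stochastic streams: Sample complexity vs. space complexity. *ESA*, 2016.

A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

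I. Dinur. On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*, 2020.

J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 2021.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. *FOCS*, 2023.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.

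P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Y. Rong, W. Huang, T. Xu, and J. Huang. DropEdge: Towards deep graph convolutional networks on node classification. *ICLR*, 2020.

D. P. Woodruff. The average-case complexity of counting distinct elements. *ICDT*, 2009.

L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 2014.

Y. Yang et al. Graph neural networks inspired by classical iterative algorithms. *ICML*, 2021.

## A Proofs for Proposition 1

Let $\Delta_k=mH_{\hat{\mathcal E}_k}-H$ and $\nu=2(m-1)/d\le2$. The $\Delta_k$ are independent and centered. For fixed $Z$, (2) gives
$$\mathbb E\|\Delta_kZ\|^2=(m-1)\sum_e\|H_eZ\|^2\le\nu\|Z\|^2.$$
Put $x_k=Z^{(k)}-Z^*$ and $u_k=\mathbb E\|x_k\|^2$. The proximal map is nonexpansive, and the exact update fixes $Z^*$. Hence, for $\eta_k\le1/10$,
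$$u_{k+1}\le(1-\eta_k)^2u_k+2\eta_k^2\nu(u_k+\|B\|^2)\le(1-\tfrac32\eta_k)u_k+2\eta_k^2\nu\|B\|^2.$$
We also have $\nu/t=2/(Kd)$ and $t^2\ge K^2d$.

**(a)** The recursion gives $(k+20)^2u_{k+1}\le(k+19)^2u_k+8\nu\|B\|^2$. Therefore $u_t\le(361/t^2+8\nu/t)\|B\|^2$, as required.

**(b)** With constant step $\eta$, the recursion gives $u_k\le((1-\eta)^k+4\eta)\|B\|^2$. Summing (3) yields
$$(I+H)(\bar Z-Z^*)=-\frac1t\sum_{k<t}\Delta_kZ^*-\frac1t\sum_{k<t}\Delta_kx_k+\frac{x_0-x_t}{\eta t}.$$
Apply $(I+H)^{-1}$. The first term then has mean square exactly $\Sigma/K$. The second is a martingale sum, with mean square at most $\frac\nu t(\frac1{\eta t}+4\eta)\|B\|^2$. The third has mean square at most $C\|B\|^2/(\eta t)^2$. Both of these bounds are $O(K^{-4/3}\|B\|^2/d)$, and the triangle inequality in $L^2$ proves (b).

**Precision.** Each update is nonexpansive in mean square, so rounding errors accumulate at most additively in $L^2$. Round entries to multiples of $(nht)^{-C}\|B\|$, and output zero if an entry ever exceeds $(nht)^C\|B\|$. By Markov's inequality, these changes contribute less than the stated error terms when $C$ is large. □

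## B Proofs for Proposition 2

We first prove a lemma about protocols that observe hidden signs through erasures.

Let $s_1,\dots,s_N\in\{+,-\}$ be independent, with $\Pr(s_i=+)=\alpha$, and put $\rho=\alpha(1-\alpha)$. Let $R_1,\dots,R_T\subseteq[N]$ be independent of $s$ and of each other. Each $R_r$ omits every index independently with probability $p\in[1/9,1)$.

In epoch $r$, a message $\Pi_r\in\{0,1\}^M$ is drawn from a distribution that depends only on $\Pi_{<r}$, $R_r$ and $(s_i)_{i\in R_r}$. Call the protocol *silent* if this distribution depends only on $\Pi_{<r}$ and $\{i\in R_r:s_i=+\}$. Set $w=1/\alpha$ for silent protocols and $w=1/\rho$ in general. Define
$$F=\frac1\rho+wT\,\frac{1-p}{p}.$$

**Lemma 1.** *Let $X(s)$ take values in a Euclidean space. Let $\partial_iX=X|_{s_i=+}-X|_{s_i=-}$ satisfy $\mathbb E\|\partial_iX\|^2\le1$, and put $v_i=\mathbb E\,\partial_iX$. For every estimator $\hat X(\Pi)$ and every $\epsilon\in(0,1/4]$,*
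$$\mathbb E\|X-\hat X\|^2\ge\frac1F\left[\sum_i\|v_i\|^2-CN\Big(\epsilon+\sqrt{\frac{TM}{\epsilon^2\rho N}}+\frac{T^2M}{\epsilon^3\rho^2FN}\Big)\right].$$

*Proof.* The bound is vacuous for $N=1$, so let $N\ge2$. We may assume that all messages have positive probability: mix each message distribution with a uniform one, and let the mixing weight tend to zero.

Information is measured in nats. We write $x\asymp y$ when $x/y$ lies between two positive absolute constants. We use the standard inequality
$$\mathrm{Hel}^2(P,Q):=\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q).$$

**Step 1: conditioning on a few sampling patterns.** Let $\omega_{ri}=\mathbf 1[i\notin R_r]$ and $\omega_i=(\omega_{ri})_r$. For $V\subseteq[N]$, put $\Psi(V)=I(\omega_V;\Pi\mid s)\le TM$. The $\omega_i$ are independent given $s$. Hence, for distinct $i,j\notin V$,
$$\Psi(V\cup\{i,j\})-\Psi(V\cup i)-\Psi(V\cup j)+\Psi(V)=I(\omega_i;\omega_j\mid s,\Pi,\omega_V)\ge0.$$

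The average of $\Psi$ over $k$-element sets is therefore nondecreasing and convex in $k$. Its increment at $k_0=\lceil\epsilon N\rceil\le N/2$ is at most $2TM/N$. So its second difference at some $k<k_0$ is at most $2TM/(\epsilon N^2)$. Consequently, some $V$ with $|V|\le\epsilon N$ satisfies
$$\sum_{i\ne j\notin V}I(\omega_i;\omega_j\mid s,\Pi,\omega_V)\le 2TM/\epsilon. \tag{5}$$

Fix this $V$. From now on $i,j$ range over its complement. All likelihoods are conditional on $\omega_V$, and unconditional expectations also average over $\omega_V$.

**Step 2: likelihood ratios for deletion.** Allow a third symbol $s_i=0$, meaning that $i$ is removed from every $R_r$. Let $q_r^s$ be the probability of $\Pi_r$ given $\Pi_{<r}$ and $s$. Put $P_r^s=\prod_{u\le r}q_u^s$ and $P^s=P_T^s$. Define
$$\ell_{ri}=\frac{q_r^{s,\,i\to0}}{q_r^s},\qquad\ell_{rij}=\frac{q_r^{s,\,i,j\to0}}{q_r^s},\qquad\ell_i=\prod_r\ell_{ri}.$$

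Given $(s,\Pi,\omega_V)$, the sets $R_1,\dots,R_T$ are independent, because their joint law factorizes over epochs. By Bayes' rule, $R_r$ omits $i$ with conditional probability $p\ell_{ri}$. It omits both $i$ and $j$ with conditional probability $p^2\ell_{rij}$.

Let $\Gamma_r$ be the conditional covariance matrix of the variables $\omega_{ri}/(p\ell_{ri})$. Then
$$\Gamma_r\succeq0,\qquad\Gamma_{rii}=\frac1{p\ell_{ri}}-1,\qquad\Gamma_{rij}=\frac{\ell_{rij}}{\ell_{ri}\ell_{rj}}-1\quad(i\ne j).$$
In a silent protocol, a row with $s_i=-$ vanishes off the diagonal. We then reset its diagonal entry to zero, which preserves $\Gamma_r\succeq0$.

Put $\delta_{rij}=(\sqrt{\ell_{rij}}-\sqrt{\ell_{ri}\ell_{rj}})^2$. The quantity $p^2\delta_{rij}$ is one term of the squared Hellinger distance between the conditional law of $(\omega_{ri},\omega_{rj})$ and the product of its marginals. The information in (5) is additive over epochs, so
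$$\sum_{i\ne j}\sum_r\mathbb E\,\delta_{rij}\le CTM/\epsilon. \tag{6}$$

**Step 3: the test function.** Fix $s_{-i}$, and write $P_r^a$ for the likelihood with $s_i=a\in\{+,-,0\}$. Let $\chi$ equal one on $[0,\epsilon]$, equal zero on $[2\epsilon,\infty)$, and be linear in between. Set
$$\chi_i=\chi\Big(\max_{a=\pm}\max_r\big|\log(P_r^a/P_r^0)\big|\Big).$$
This quantity does not depend on $s_i$. With $\phi(+)=1/\alpha$ and $\phi(-)=-1/(1-\alpha)$, define
$$Y_i=\phi(s_i)\,\ell_i\,\chi_i,\qquad Y=\sum_iv_iY_i,\qquad\kappa_i=\sum_\Pi P^0\chi_i\in[0,1].$$

For $a=\pm$ we have $\Pr(s_i=a)\phi(a)=a$, and $P^a\ell_i=P^0$ when $s_i=a$. The estimator therefore cancels when we sum over $s_i$:
$$\mathbb E\big[\langle X-\hat X,v_i\rangle Y_i\big]=\mathbb E\big[\langle\partial_iX,v_i\rangle\kappa_i\big]\ge\|v_i\|^2-\sqrt{\mathbb E(1-\kappa_i)}. \tag{7}$$

To bound the loss, fix $a=\pm$. Stop the transcript at the first $r$ with $|\log(P_r^a/P_r^0)|>\epsilon$, if there is one. The squared Hellinger distance between the two stopped laws is at least $c\epsilon^2P^0(\text{a stop occurs})$. Telescoping their affinity shows that the same distance equals
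$$\sum_r\ \sum_{\Pi_{<r}\text{ not stopped}}\sqrt{P^0_{r-1}P^a_{r-1}}\ \mathrm{Hel}^2(q_r^0,q_r^a)\le e^{\epsilon/2}\sum_r\mathbb E_{P^a}\mathrm{KL}(q_r^0\|q_r^a).$$

Since $q_r^0$ is the law of the message when $\omega_{ri}=1$,
$$p\,\mathbb E\,\mathrm{KL}(q_r^0\|q_r^{s_i})\le I(\omega_{ri};\Pi_r\mid s,\Pi_{<r},\omega_V).$$
Under this conditioning the $\omega_{ri}$ are independent, so the right sides sum over $i$ to at most $M$. Each sign has probability at least $\rho$. Hence $\sum_i\mathbb E(1-\kappa_i)\le CTM/(\epsilon^2\rho)$.

Writing $J'=\sum_{i\notin V}\|v_i\|^2$, we obtain from (7) and Cauchy–Schwarz that
$$\mathbb E\langle X-\hat X,Y\rangle\ge J'-C\sqrt{NTM/(\epsilon^2\rho)}. \tag{8}$$

**Step 4: a positive semidefinite correction.** Since every $\Gamma_r$ is positive semidefinite,
$$\|Y\|^2\le\sum_{i,j}\langle v_i,v_j\rangle\,Y_iY_j\Big(1+\sum_r\Gamma_{rij}\Big). \tag{9}$$

The cutoff gives $Y_i^2\le e^{2\epsilon}\phi(s_i)^2\ell_i$. Both $\ell_i$ and $\ell_i/\ell_{ri}$ are likelihood ratios, the latter for deleting $i$ in all epochs except $r$. Both have mean one given $s$, and thus
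$$\mathbb E\Big[\ell_i\Big(\frac1{p\ell_{ri}}-1\Big)\,\Big|\,s\Big]=\frac{1-p}p.$$
Also $\mathbb E\phi(s_i)^2=1/\rho$ and $\mathbb E[\phi(s_i)^2\mathbf 1_{s_i=+}]=1/\alpha$. The diagonal terms of (9) therefore satisfy
$$\mathbb E\Big[Y_i^2\Big(1+\sum_r\Gamma_{rii}\Big)\Big]\le e^{2\epsilon}F. \tag{10}$$

**Step 5: the off-diagonal terms cancel to first order.** We claim that, for $i\ne j$,
$$\Big|\mathbb E\Big[Y_iY_j\Big(1+\sum_r\Gamma_{rij}\Big)\Big]\Big|\le\frac{CT}{\epsilon^2\rho^2}\sum_r\mathbb E\,\delta_{rij}. \tag{11}$$

Fix $\omega_V$ and all signs other than $s_i,s_j$. A superscript $ab$ means $s_i=a$ and $s_j=b$, and we drop the subscripts $ij$. Write $\chi_i^b$ for $\chi_i$ when $s_j=b$, and $\chi_j^a$ for $\chi_j$ when $s_i=a$. The conditional expectation to be bounded is $\sum_\Pi\Theta$, where
$$\Theta=\sum_{a,b=\pm}ab\,\chi_i^b\chi_j^a\,\frac{P^{a0}P^{0b}}{P^{ab}}\Big(1+\sum_r\Gamma_r^{ab}\Big).$$
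For $a,b=\pm$, put
$$g_r^{ab}=\log\frac{q_r^{ab}q_r^{00}}{q_r^{a0}q_r^{0b}},\qquad\gamma_r=\max_{a,b}|g_r^{ab}|,\qquad\gamma=\sum_r\gamma_r.$$
Then $\Gamma_r^{ab}=e^{g_r^{ab}}-1$.

Call $(a,b)$ *active* if $\chi_i^b\chi_j^a\ne0$. For an active pair, the definition of the cutoffs gives
$$P_r^{a'b}\asymp P_r^{ab}\asymp P_r^{ab'}\quad\text{for all $r$ and all }a',b'\in\{+,-,0\}. \tag{12}$$
In particular, $\ell_{ri}\asymp\ell_{rj}\asymp1$ at $(a,b)$.

We first show that
$$|\Theta|\le\frac C{\epsilon^2}\sum_{(a,b)\text{ active}}P^{ab}\Big[\min(1,\gamma)^2+\Big(\sum_r|\Gamma_r^{ab}|\Big)^2\Big]. \tag{13}$$
If no pair is active, then $\Theta=0$. If $\gamma\ge1$, the bound follows term by term from (12). In the remaining case $\gamma<1$, Taylor expansion gives, for all four pairs,
$$\frac{P^{a0}P^{0b}}{P^{ab}}\Big(1+\sum_r\Gamma_r^{ab}\Big)=P^{00}e^{-\sum_rg_r^{ab}}\Big(1+\sum_r(e^{g_r^{ab}}-1)\Big)=P^{00}\big(1+O(\gamma^2)\big).$$
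Therefore
$$\Theta=P^{00}\big[(\chi_i^+-\chi_i^-)(\chi_j^+-\chi_j^-)+O(\gamma^2)\big].$$
The identity
$$\log(P_r^{ab}/P_r^{0b})=\log(P_r^{a0}/P_r^{00})+\sum_{u\le r}g_u^{ab}$$
shows that $|\chi_i^+-\chi_i^-|\le2\gamma/\epsilon$, and the same bound holds for $j$. Finally, $P^{00}\asymp P^{ab}$ for an active pair, by (12) and $\gamma<1$. This proves (13).

We now bound the two terms in (13). At an active pair, $\ell_{ri}\asymp\ell_{rj}\asymp1$ and $\ell_{rij}\le p^{-2}$. Hence $(\Gamma_r^{ab})^2\le C\delta_r^{ab}$, and
$$\Big(\sum_r|\Gamma_r^{ab}|\Big)^2\le CT\sum_r\delta_r^{ab}. \tag{14}$$

For the other term, call $r$ *early* if $\sum_{u<r}\gamma_u<1$. Then
$$\min(1,\gamma)^2\le T\sum_{r\text{ early}}\min(1,\gamma_r)^2. \tag{15}$$
If $(a,b)$ is active and $r$ is early, we claim that
$$\min(1,\gamma_r)^2\le C\sum_{a',b'=\pm}\frac{P_r^{a'b'}}{P_r^{ab}}\,\delta_r^{a'b'}. \tag{16}$$

If $|g_r^{ab}|\ge1$, then $\delta_r^{ab}=\ell_{ri}\ell_{rj}(e^{g_r^{ab}/2}-1)^2\ge c$, and (16) follows.

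Otherwise $q_r^{00}\asymp q_r^{ab}$. Since $r$ is early,
$$\frac{P_{r-1}^{a'b'}P_{r-1}^{ab}}{P_{r-1}^{a'b}P_{r-1}^{ab'}}\in[e^{-4},e^4],$$
so (12) gives $P_{r-1}^{a'b'}\asymp P_{r-1}^{ab}$. We also have the identity
$$q_r^{a'b'}\delta_r^{a'b'}=q_r^{00}\big(1-e^{-g_r^{a'b'}/2}\big)^2.$$
The $(a',b')$ term of (16) is thus at least $c\min(1,|g_r^{a'b'}|)^2$, which proves (16).

The right side of (16) is nonnegative and depends only on $\Pi_{\le r}$. Its mean under $P^{ab}$ is therefore $C\sum_{a',b'}\mathbb E_{P^{a'b'}}\delta_r^{a'b'}$. Combining (13)–(16) gives
$$\sum_\Pi|\Theta|\le\frac{CT}{\epsilon^2}\sum_r\sum_{a,b=\pm}\mathbb E_{P^{ab}}\,\delta_r^{ab}.$$
Each pair $(a,b)$ has probability at least $\rho^2$, so averaging proves (11).

**Step 6: conclusion.** We have $|\langle v_i,v_j\rangle|\le1$. Equations (6), (9), (10) and (11) therefore give
$$\mathbb E\|Y\|^2\le e^{2\epsilon}FJ'+\frac{CT^2M}{\epsilon^3\rho^2}.$$
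Insert this bound and (8) into
$$\mathbb E\|X-\hat X\|^2\ge\frac2F\,\mathbb E\langle X-\hat X,Y\rangle-\frac1{F^2}\,\mathbb E\|Y\|^2.$$
Since $\sum_{i=1}^N\|v_i\|^2-\epsilon N\le J'\le N$, the lemma follows. □

*Proof of Proposition 2.* Condition on the solver's random string. The case $\Lambda=0$ is trivial, so scale $X$ to have $\Lambda=1$. Put
$$\epsilon=\big(KM/(\rho^2N)\big)^{1/6}.$$
Since $J\le N$, the bound is vacuous unless $\epsilon\le1/4$.

Group the iterations into $T=\lceil t/L\rceil\le2K/\epsilon$ epochs of length $L=\lceil\epsilon(m-1)\rceil$, padding the last one. In each iteration, toss a sampling coin for every edge of $\mathcal E$, and show the solver the selected edges that belong to $S$. Let $R_r$ be the set of edges selected at least once in epoch $r$. Then $p=(1-1/m)^L\ge1/3$.

Given $R_r$, the selection times are independent of $S$ and can be simulated. Thus the solver's states at the ends of the epochs form a silent protocol, with $s_e=+$ exactly when $e\in S$.

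We have $\frac L{m-1}\le\frac{1-p}p\le e^\epsilon\frac L{m-1}$ and $t\le TL\le t+\epsilon(m-1)$. Hence
$$K\le T\,\frac{1-p}p\le e^{2\epsilon}K. \tag{17}$$
So $F\ge K$, and $F$ is within a factor $e^{2\epsilon}$ of $(K+(1-\alpha)^{-1})/\alpha$. By the choice of $\epsilon$, all three error terms in Lemma 1 are $O(\epsilon)$. This proves (4). □

## C Proofs for Proposition 3

**(a)** Fix a $d$-regular base graph on $n/2$ nodes. Give its $N=nd/4$ edges independent uniform signs, and let $A_s$ be the signed adjacency matrix. Form the 2-lift: each node $u$ becomes $u^+$ and $u^-$, and each edge $uv$ becomes the two edges $\{u^a,v^{as_{uv}}\}$ for $a=\pm$. Every lift is simple and $d$-regular, so the degrees reveal nothing about $s$.

Set $B(u^a)=1+a$, so that $\|B\|^2=2n$. The unconstrained equilibrium is $Z^*(u^a)=1+ax_u$, where
$$3x=2\cdot\mathbf 1+A_sx/d.$$
This equation gives $\|x\|_\infty\le1$, and then $x_u\ge1/3$ for all $u$. In particular $Z^*\ge0$, so it is also the ReLU equilibrium. Any output $\hat Z$ yields the estimate $\hat x_u=(\hat Z(u^+)-\hat Z(u^-))/2$, with $\|\hat x-x\|\le\|\hat Z-Z^*\|$.

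Change the sign of $uv$ from $-$ to $+$. The difference $y=x^+-x^-$ satisfies
$$(3I-A_+/d)\,y=\tfrac2d\,(x_v^-\mathbf e_u+x_u^-\mathbf e_v).$$
Hence $\|y\|\le\sqrt2/d$. Row $u$ of this equation gives, for $d\ge18$,
$$3y_u\ge\frac2{3d}-\frac{\|y\|}{\sqrt d}\ge\frac1{3d}.$$
So $X=dx/\sqrt2$ satisfies the hypothesis of Lemma 1, with $\|v_i\|^2\ge1/162$ for every $i$.

Form epochs as in Appendix B, with $\epsilon$ a small absolute constant. Put a base edge in $R_r$ if either of its lifts is sampled during epoch $r$. The solver's input can be simulated from $R_r$ and the signs on $R_r$. The omission probability is now $p^2\ge1/9$, and
$$\frac{1-p}p\le\frac{1-p^2}{p^2}\le4\,\frac{1-p}p.$$
By (17), the general case of Lemma 1 applies with $K\le F\le CK$.

Choose $\epsilon$ small, and then choose the constant in $KM\le c|\mathcal E|$ small. The lemma gives $\mathbb E\|\hat X-X\|^2\ge cN/K$, and hence $\mathbb E\|\hat Z-Z^*\|^2\ge cn/(Kd)$. Some signing has at least this average error.

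**(b)** The assumptions imply that $d\to\infty$ and that eventually $t\le n^2$. Put $Q_S=(I+H_S)^{-1}$, $Q=Q_{\mathcal E}$ and $U_e=QH_eZ^*$. Then $\Sigma=\sum_e\|U_e\|^2\le2n/d$. Let $\theta=1-\alpha+2/d$, which tends to zero.

We have $Q_S-Q=Q_S(H-H_S)Q$ and $(H-H_S)^2\preceq H-H_S$. For any fixed $Z$, it follows that
$$\mathbb E\|(Q_S-Q)Z\|^2\le\theta\|QZ\|^2.$$
The same bound holds with $S\setminus e$ in place of $S$. In particular, $\mathbb E\|Z_S-Z^*\|^2\le\theta n$.

Take $X(S)=Z_S$. Since $\partial_eX=-Q_{S\setminus e}H_eZ_{S\cup e}$,
$$\|\partial_eX+U_e\|\le\|H_e(Z_{S\cup e}-Z^*)\|+\|(Q_{S\setminus e}-Q)H_eZ^*\|.$$
The first term has mean square at most $\alpha^{-1}\mathbb E\|H_e(Z_S-Z^*)\|^2$. The second has mean square at most $\theta\|U_e\|^2$. Summing and using (2) gives
$$\sum_e\mathbb E\|\partial_eX+U_e\|^2=O(\theta n/d).$$
By Jensen's inequality and the triangle inequality, $J=\Sigma+o(n/d)$.

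To bound $\Lambda$, diagonalize $WW^\top$. On each channel, $Q_S$ acts as $(I+\lambda L_S/d)^{-1}$, where $\lambda\ge0$ and $L_S$ is the combinatorial Laplacian of $S$. This matrix is stochastic, so every row of $Z_S$ has squared norm at most $h$. Hence $\Lambda\le8h/d^2$ and $|\mathcal E|\Lambda=O(n/d)$. Proposition 2 now gives the lower bound.

For the upper bound, apply Proposition 1(b) to $S$. This is valid because its proof uses only (2). The leading constant is $\sum_{e\in S}\|Q_SH_eZ_S\|^2$. The estimates above also give
$$\sum_e\mathbb E\|Q_SH_eZ_S-U_e\|^2=O(\theta n/d),$$
so the mean of this constant is at most $\Sigma+o(n/d)$. □

## D Proofs for Proposition 4

By Appendix A, line 1 leaves squared error $O(\|B\|^2/(Kd))$ in expectation.

Greedy grouping produces $O(|\mathcal E|\log n/M)$ groups, and the edges meeting any one group fit in the checklist. One execution of the outer loop takes $O(m|\mathcal E|\log^2n/M)$ iterations. There are therefore at least $\lfloor cKM/(|\mathcal E|\log^2n)\rfloor$ executions.

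In each execution, some edge is missed with probability at most $2|\mathcal E|n^{-3}\le1/2$, independently of the past. The degree check detects every miss. If no edge is missed, the step is exact and multiplies $\|Z-Z^*\|$ by at most $1/3$. The expected squared error thus contracts by a factor of at most $5/9$ per execution, which proves the first claim.

With a fixed partition, add a part's contribution to $HZ$ the first time its label appears. After $\lceil m\ln(2m)\rceil$ draws, all labels have appeared with probability at least $1/2$. The same contraction argument proves the second claim. □

## E Proofs for Proposition 5

Clip the estimate to $[-1,1]$, and fix $\epsilon\in(0,1/4]$. Let each index arrive according to an independent Poisson process of rate one, for time $K=(1+\epsilon)t/N$. Run the algorithm on the first $t$ arrivals, using $O(\log t)=O(M)$ extra bits for a counter. Output zero if fewer than $t$ arrive. This event has probability $e^{-\Omega(\epsilon^2t)}$, so the risk changes by $o(1/t)$.

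Cut time into $T=\lceil K/\epsilon\rceil$ equal epochs. Apply Lemma 1 with $\alpha=1/2$, $p=e^{-K/T}$ and $X=\frac12\sum_is_i$. Here $v_i=1$ and $K\le F\le4(1+e^\epsilon K)$. Since $KM=o(N)$ and $\mu=2X/N$,
$$\mathbb E(\hat\mu-\mu)^2\ge\frac{1-C\epsilon-o(1)}{N+e^\epsilon(1+\epsilon)t}.$$
Letting $\epsilon\to0$ completes the proof. □
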